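# On the Landscape of Linear Networks with a Sparse First Layer: Exact Criteria for Fixed Inputs and Hardness with Two Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning the first layer of a two-layer linear network can create spurious local minima of the squared loss. We fix the mask and the input matrix $X$, keep the second layer dense, and let the target $Y$ vary. We prove three statements. 1) Suppose there are more outputs than hidden nodes, or there are two outputs and $X$ has full column rank. Then a polynomial-time criterion decides between two alternatives: no spurious local minimum for almost every $Y$, or spurious local minima for an open set of $Y$. 2) With more outputs than hidden nodes and $X$ of full column rank, a stricter polynomial-time criterion decides whether there is none for *every* $Y$. 3) Without the rank assumption this last question is coNP-hard, already for two outputs and non-overlapping filters of size at most two. Since one output never gives spurious local minima, two is the exact threshold for hardness.

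## 1 Introduction

Pruning reduces the cost of a neural network, but a network with a fixed sparse mask can be hard to train (Evci et al., 2019). Linear networks isolate the effect of the mask, because their dense versions have no spurious (non-global) local minima.

*On the Landscape of Sparse Linear Networks* (Anonymous), cited below as SLN, shows that this property survives for scalar outputs, and for non-overlapping filters on orthogonal features. It also proposes removing hidden nodes of in-degree one, and finds spurious local minima numerically when features are correlated. We ask how far these positive results can be improved. Our contributions are as follows.

- First, we give necessary and sufficient conditions on the pair (mask, $X$) for a benign landscape on almost every target. They cover any $X$ when outputs outnumber hidden nodes (Theorem 1), and any $X$ of full column rank when there are two outputs (Theorem 2).
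- Second, exceptional targets obey a different criterion. We find it when $X$ has full column rank and outputs outnumber hidden nodes (Theorem 3).
- Third, we prove a lower bound. For general $X$, no polynomial-time criterion decides whether all targets are benign unless P = NP, even with two outputs (Theorem 4).

Section 2 states the criteria, Section 3 constructs bad local minima, and Section 4 treats deep networks. Along the way we show that Theorems 3 and 7 of SLN fail on exceptional targets. Some proofs are in the Appendix.

### 1.1 Related Work

**Dense linear networks.** Baldi & Hornik (1989) and Kawaguchi (2016) established the benign landscape. We use the following form: for any data and widths, every local minimum of a dense two-layer linear network with squared loss is global (Nouiehed & Razaviyayn, 2018, Theorem 14). Moving along flat directions to gain first-order conditions is a technique of Laurent & von Brecht (2018). Trager et al. (2019) and Levin et al. (2022) compare minima in parameter space and in function space. Our Lemma 2 is in the spirit of the genericity results of Drusvyatskiy et al. (2016).

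**Sparse networks.** Besides SLN, the closest work is Lin et al. (2022). With a dense second layer, they exclude spurious valleys if the output is scalar, if distinct filters see orthogonal features, or if each filter is repeated at least as often as it has inputs. These conditions are only sufficient. For $X=I$ and two sparse factors, Le et al. (2023) give tractable supports, study their spurious minima and valleys, and prove that global optimization is NP-hard. Our hardness result concerns the existence of spurious minima, on networks where a global minimum is easy to find.

Our set $D$ below is a linear version of the Dulmage–Mendelsohn decomposition, and balancedness is the MDS support condition of coding theory (Dau et al., 2014). Proposition 1 reduces to weighted rank-one approximation, whose local minima were noted by Srebro & Jaakkola (2003).

## 2 Landscape of Shallow Sparse Linear Networks

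### 2.1 Preliminaries and Notation

Let $X\in\mathbb R^{n\times d_x}$ have columns $x_r$, and let $Y\in\mathbb R^{n\times m}$, so that $m=d_y$. Hidden node $j\in[d]$ reads the inputs in its filter $R_j$, and every input is read by some node. Put $V_j=\operatorname{span}\{x_r:r\in R_j\}$. The map $w_j\mapsto u_j=Xw_j$ is linear and onto $V_j$, so we may study
$$L(\theta)=\tfrac12\|\mu(\theta)-Y\|_F^2,\qquad \mu(\theta)=\sum_{j=1}^d u_ja_j^T,\qquad u_j\in V_j,\ a_j\in\mathbb R^m .$$
Let $G=\mu(\theta)-Y$, and write $G\perp V$ if all columns of $G$ are orthogonal to $V$. Critical points satisfy
$$G\perp u_j,\qquad Ga_j\perp V_j\qquad(j\in[d]).\tag{1}$$
The network is *generically benign* if, for almost every $Y$, every local minimum is global. It is *robustly bad* if every $Y$ in some nonempty open set has a spurious local minimum.

For $J\subseteq[d]$, let $V_J=\sum_{j\in J}V_j$ and $R_J=\bigcup_{j\in J}R_j$, and let $Q_J$ project onto $V_J^\perp$. The function $\sigma(J)=\dim V_J-|J|$ is submodular, so it has a largest minimizer $D$. Rado's theorem (1942) says that generic vectors $u_j\in V_j$, $j\in I$, span a space of dimension $|I|+\min_{J\subseteq I}\sigma(J)$. In particular, the nodes of $D$ can span $V_D$.

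A hat denotes projection by $Q_D$. Every nonempty $J$ disjoint from $D$ satisfies
$$\hat\sigma(J):=\dim\hat V_J-|J|=\sigma(J\cup D)-\sigma(D)\ge1.\tag{2}$$

**Definition.** Join two nodes $i,j\notin D$ if $\hat V_i\not\perp\hat V_j$. The connected components are the *blocks*. A block $I$ is *balanced* if $\hat\sigma(J)\ge\hat\sigma(I)$ for all nonempty $J\subseteq I$.

For rational $X$, submodular minimization (Grötschel et al., 1981) finds $D$ and tests balancedness in polynomial time.

Up to a constant, $\hat L=\frac12\|Q_D(\mu-Y)\|_F^2$ is a sum of separate losses, one for each block. We have $L\ge\hat L$, with equality exactly when $G\perp V_D$. Equality can always be arranged by changing only the nodes of $D$. Hence $\inf L=\inf\hat L$, and a spurious local minimum of $\hat L$ yields one of $L$.

**Lemma 1.** *Let $\theta$ be a local minimum.*

*(a) If $u_j\in\operatorname{span}\{u_i:i\ne j\}$, then $G\perp V_j$.*

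*(b) There are a local minimum with the same output and a set $J$ such that the $u_j$, $j\in J$, are independent, and every $l\notin J$ satisfies $G\perp V_l$ and $V_l\cap\operatorname{span}\{u_j:j\in J\}=0$.*

Proof: Nearby points with the same output are also local minima.

(a) Let $\sum_ic_iu_i=0$ with $c_j=1$. Replacing each $a_i$ by $a_i+c_ib$ preserves the output. By (1), $G(a_j+b)\perp V_j$ for all small $b$.

(b) Let $J$ consist of the nodes that occur in no linear relation among the $u_i$. Among local minima with the given output, choose one with $|J|$ smallest. Part (a) gives $G\perp V_l$ for $l\notin J$. Suppose $0\ne x=\sum_{j\in J}c_ju_j\in V_l$. Replace $u_l$ by $u_l+\epsilon x$, and $a_j$ by $a_j-\epsilon c_ja_l$ for $j\in J$. The output is unchanged, and each relation with coefficient vector $\nu$ becomes the relation $\nu-\epsilon\nu_lc$. Thus $J$ shrinks, a contradiction. □

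**Lemma 2.** *Let $\mu$ be any polynomial map into $\mathbb R^{n\times m}$, let $V\subseteq\mathbb R^n$ be a subspace, and let $Q$ project onto $V^\perp$. For almost every $Y$, every local minimum $\theta$, with output $M$, has the following properties.*

*(a) If $G\perp V$, then $\theta$ is a local minimum of $\frac12\|Q(\mu-Y)\|_F^2$.*

*(b) If $v\perp V$, $v^TM=0$ and $Mb\in V$, then $v^T\mu'(\theta)[\delta]\,b=0$ for every direction $\delta$.*

Proof: For a closed ball $B$ with rational center and radius, $\varphi(Y)=\min_BL(\cdot\,;Y)$ is semialgebraic. Put $M(Y)=Y-\nabla\varphi(Y)$. Outside a closed null set, $\varphi$ is $C^2$, and both $\operatorname{rank}QM(Y)$ and the truth of "$\nabla\varphi(Y)\perp V$" are locally constant. Discard these countably many null sets.

The point $\theta$ is an interior minimizer on some $B$. Since $L(\theta;\cdot)-\varphi$ is nonnegative and vanishes at $Y$, we have $M(Y)=M$.

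(a) Here $\varphi(Y+E)=\varphi(Y)$ for all small $E$ with columns in $V$. For $\theta'$ near $\theta$, the matrix $E=(I-Q)(\mu(\theta')-Y)$ is small. Therefore
$$\tfrac12\|Q(\mu(\theta')-Y)\|_F^2=L(\theta';Y+E)\ge\varphi(Y)=\tfrac12\|QG\|_F^2 .$$

(b) Let $Z=vb^T$. The matrix $QM(Y+tZ)$ has constant rank, and $v,b$ lie in its left and right kernels at $t=0$. Hence $\langle Z,M'(Y)[Z]\rangle=0$, which gives $\varphi(Y+tZ)=L(\theta;Y+tZ)+o(t^2)$. For fixed $s$,
$$L(\theta+st\delta;Y+tZ)-L(\theta;Y+tZ)=t^2\Big(\tfrac{s^2}2\nabla^2L[\delta,\delta]-s\langle Z,\mu'(\theta)[\delta]\rangle\Big)+o(t^2).$$
By the definition of $\varphi$, the bracket is nonnegative for every $s$. So its linear coefficient vanishes. □

### 2.2 Generic Targets

**Theorem 1.** *Let $X$ be arbitrary, and suppose every block has fewer than $m$ nodes, as holds when $m>d$. If all blocks are balanced, the network is generically benign. Otherwise it is robustly bad.*

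For example, let $X$ have full column rank and $m>d\ge2$, and let the filters be sliding windows of length $p\ge2$ and stride $s<p$. There is one block, and it is balanced exactly when $s=1$. So stride one is generically benign whatever the correlations, and every larger overlapping stride is robustly bad.

Proof of the first claim: Let $\theta$ be a local minimum for a generic $Y$.

*Step 1: removing $D$.* Let $K=\{j:G\perp V_j\}$. By Lemma 2(a), $\theta$ gives a local minimum of the network with spaces $Q_KV_j$ and target $Q_KY$, whose residual is again $G$. By Lemma 1(a),
$$\text{the vectors } Q_Ku_j,\ j\notin K,\text{ are independent.}\tag{3}$$
Suppose $J=D\setminus K$ is nonempty. The vectors in (3) are orthogonal to $G$ and $Q_KV_J$ is not, so $\dim Q_KV_J\ge|J|+1$. On the other hand,
$$\dim Q_KV_J\le\dim V_D-\dim V_{D\cap K}=\sigma(D)-\sigma(D\cap K)+|J|\le|J|.$$
Hence $D\subseteq K$. By Lemma 2(a), $\theta$ is a local minimum of $\hat L$, and $L(\theta)=\hat L(\theta)$. It remains to treat one balanced block with a generic target.

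*Step 2: both factors have full rank.* Drop the hats. The block has $k<m$ nodes, whose spaces sum to an ambient space $H$ of dimension $h$. Balancedness reads $\dim V_J\ge h-k+|J|$ for nonempty $J$.

Define $K$ for this block as in Step 1. If $K\neq\emptyset$, then $V_K^\perp\cap H$ has dimension at most $k-|K|$, so the vectors in (3) span it. Then $G=0$ by (1), and $\theta$ is global.

So assume $K=\emptyset$. The $u_j$ are then independent; call their span $U$. Pick $0\ne b\in\ker M$. Lemma 2(b), with $V=0$ and $\delta a_j=b$, shows that $v^TM=0$ implies $v\perp U$. Thus $M$ has rank $k$, and the $a_j$ are independent.

*Step 3: the mask imposes no local constraint.* Suppose $V_j+U\ne H$, and let $J=\{i:V_i\subseteq V_j+U\}$. Then
$$\dim(V_J\cap U)\ge(h-k+|J|)+k-(h-1)=|J|+1 .$$
So some $\sum_lc_lu_l\in V_J$ has $c_i\ne0$ for an $i\notin J$. Choose $b$ with $a_l^Tb=c_l$ for all $l$. Choose $v\perp V_J+U$ and $x\in V_i$ with $v^Tx\ne0$. Lemma 2(b), with $V=V_J$ and $\delta u_i=x$, gives $(v^Tx)c_i=0$, a contradiction.

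Thus $V_j+U=H$ for all $j$, and
$$\operatorname{im}\mu'(\theta)=\sum_j\big(u_j\otimes\mathbb R^m+H\otimes a_j\big).$$
This is the tangent space at $M$ of the manifold of rank-$k$ matrices with columns in $H$. So $\mu$ maps neighborhoods of $\theta$ onto neighborhoods of $M$ in that manifold. Therefore $\theta$ is a local minimum of the dense network on $H$, and is global. □

The second claim is proved in Section 3.1.

### 2.3 Generic Targets with $d_y=2$

Let $P_j$ be the set of inputs read by node $j$ only, and let $\mathcal A=\{j:|P_j|\ge2\}$. Let $Q$ project onto the orthogonal complement of all $x_r$ with $r\notin\bigcup_{j\in\mathcal A}P_j$.

**Theorem 2.** *Let $X$ have full column rank and $m\ge2$. Suppose each input is read by exactly one node or by at least $m$ nodes, which is automatic for $m=2$. If the column spaces of $QX_{P_j}$, $j\in\mathcal A$, are mutually orthogonal, the network is generically benign. Otherwise it is robustly bad.*

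The proof is in Appendix B. For non-overlapping filters of size at least two, it follows that the orthogonality assumption in Theorem 2 of SLN cannot be relaxed at all.

### 2.4 All Targets

A set of nodes is *matched* by assigning them distinct inputs from their filters. A *trap* is a pair $(r,J)$, with $r\in R_D$ and $J\subseteq D$, such that:

- $J$ contains every node of $D$ that reads $r$;
- $J$ can be matched avoiding $r$;
- for each $l\in D\setminus J$, the set $J$ can be matched avoiding $R_l\cup\{r\}$.

**Theorem 3.** *Let $X$ have full column rank and $m>d$. Every local minimum is global for every $Y$ if and only if:*

*(i) in each block all nodes have the same filter, and their space is orthogonal to $V_l$ for every $l$ outside the block; and*

*(ii) there is no trap.*

Proof of sufficiency: By (i), the loss splits into dense networks and the network on $D$. Apply Lemma 1(b) to a local minimum of the latter. If it is not global, some column $v$ of $G$ has $v^Tx_r\ne0$ for an $r\in R_D$. Then $J$ contains all nodes that read $r$.

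The vector $v$ is orthogonal to every $u_j$ and to $V_l$ for $l\notin J$. So the $u_j$, $j\in J$, are independent modulo $\mathbb Rx_r$, and also modulo each $V_l+\mathbb Rx_r$. This gives nonzero minors of the first-layer weight matrix, and nonzero terms of these minors are the required matchings. Hence $(r,J)$ is a trap. □

Necessity is proved in Section 3.2. Condition (ii) can be tested in polynomial time. For each $r$, start with the nodes of $D$ that read $r$, and add $l\in D$ whenever the current set cannot be matched avoiding $R_l\cup\{r\}$. Every trap at $r$ contains the current set. So a trap at $r$ exists exactly when the final set gives one.

## 3 Bad Local Minima with Sparse First Layer

### 3.1 Minima for an Open Set of Targets

If all nodes but one have very large weights, they act like their tangent space. The remaining node then faces a weighted rank-one problem. Call $\theta$ *regular* if $\mu'(\theta)$ has the largest rank attained by $\mu'$.

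Fix a node $j$. For each $l\ne j$, fix $u_l\in V_l$ and $a_l=e_{c(l)}$ with $c(l)<m$. Put
$$U'=\operatorname{span}\{u_l:l\ne j\},\qquad T_c=U'+\sum_{c(l)=c}V_l,\qquad g_c(x)=\operatorname{dist}(x,T_c)^2\quad(x\in V_j).$$

**Proposition 1.** *The network is robustly bad if the following hold.*

1. *For a dense set of $u_j$, and all $a_j$ with nonzero last entry, $\theta$ is regular.*
2. *The quadratic form $g_1$ has rank at least two and is not a multiple of $g_m$.*
3. *Either $\ker g_1=\ker g_m$ or $T_{m-1}=U'$.*

The proof is in Appendix A. We also use an elementary fact.

**(S)** A difference of two squares of linear forms has at most one eigenvalue of each sign. So it is never a nonzero multiple of a positive semidefinite form of rank at least two.

Proof of the second claim of Theorem 1: Every block has local minima for an open set of targets, by Lemma 4 in Appendix A applied at a regular point with $G=0$. It therefore suffices to show that a block which is not robustly bad is balanced.

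Drop the hats. Let the block have $k<m$ nodes and ambient space $H$. Take the $u_l$ generic, with span $U$. By (2) and Rado's theorem with one space listed twice, they are independent, and each $V_i$ has dimension at least two modulo the other $u_l$. Right multiplication by $GL_m$ shows that the rank of $\mu'$ is the same for all independent $a_1,\dots,a_k$. Such points are therefore regular.

For $i\ne j$, consider on $V_j$ the forms
$$g=\operatorname{dist}(\cdot,U')^2,\qquad g'=\operatorname{dist}(\cdot,U'+V_i)^2 .$$
Suppose $V_j\not\subseteq V_i+U$. A generic $u_j$ then lies outside $V_i+U'$, so $g'$ has rank at least two. Give the nodes $l\ne j$ distinct values $c(l)\le m-2$, with $c(i)=1$. Then $g_1=g'$ and $g_m=g$. Since the block is not robustly bad, Proposition 1 forces $g$ and $g'$ to be proportional for generic $u$.

Let a bar denote projection away from $\operatorname{span}\{u_l:l\ne i,j\}$. Then $g(x)=\|\bar x\|^2-(z^T\bar x)^2$ with $z=\bar u_i/\|\bar u_i\|$, while $g'$ does not depend on $u_i$. By (S) and continuity, $(z^T\bar x)^2$ is the same for all unit $z\in\bar V_i$. As $\dim\bar V_i\ge2$, some such $z$ is orthogonal to $\bar x$. Hence $\bar V_i\perp\bar V_j$.

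Let $\Gamma$ be the Gram matrix of the $u_l$. The $\{i,j\}$ principal submatrix of $\Gamma^{-1}$ is the inverse Gram matrix of $\bar u_i,\bar u_j$. So $(\Gamma^{-1})_{ij}=0$ whenever $V_i+U\ne V_j+U$.

Group the nodes by the space $V_i+U$. This grouping is the same for all generic $u$. The matrix $\Gamma^{-1}$ is block diagonal for it, and hence so is $\Gamma$. Spaces in different groups are therefore orthogonal. A block is connected, so there is only one group, and $V_j+U=H$ for all $j$. This gives $\dim H\le\dim V_J+k-|J|$ for nonempty $J$, which is balancedness. □

### 3.2 Minima for Exceptional Targets

Let $m>d$, and index the first $d+1$ outputs by $0,\dots,d$.

**Lemma 3.** *Let $u_j\in V_j$, $j\in J$, be independent with span $U$, and let $v\perp U$ be a unit vector. Suppose $v\perp V_l$ and $V_l\cap U=0$ for $l\notin J$. Let $s_j\ge0$ and $\tau>0$ satisfy*
$$2\tau\alpha^T\beta<N(\alpha,\beta):=\sum_{j\in J}s_j^2\alpha_j^2+\Big\|\sum_{j\in J}\beta_ju_j\Big\|^2\tag{4}$$
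*for all $(\alpha,\beta)\ne0$ such that $\alpha_j=0$ whenever $v\perp V_j$. Set $a_j=s_je_j$ for $j\in J$, and $u_l=0$, $a_l=e_l$ for $l\notin J$. This point is a local minimum for $Y=\mu(\theta)+\tau ve_0^T$.*

Proof: At a nearby point $\theta'$, put
$$\Delta=\mu(\theta')-\mu(\theta),\quad \alpha_j=v^Tu_j',\quad \beta_j=e_0^Ta_j',\quad \omega^2=\sum_{l\notin J}\|u_l'\|^2 .$$
Then $2L(\theta')-2L(\theta)=\|\Delta\|_F^2-2\tau\alpha^T\beta$. As $\theta'\to\theta$, the columns of $\Delta$ satisfy:

- $v^T\Delta e_j=s_j\alpha_j+o(\|\alpha\|)$ for $j\in J$;
- $\Delta e_0=\sum_{j\in J}\beta_ju_j+o(\|\beta\|+\omega)$;
- $\Delta e_l\in u_l'+\operatorname{span}\{u_j':j\in J\}+o(\omega)$ for $l\notin J$.

The angle between $V_l$ and the last span stays bounded away from zero. So $\|\Delta\|_F^2\ge N+c\,\omega^2-o(N+\omega^2)$ for some $c>0$. By (4) and compactness, $2\tau\alpha^T\beta\le\kappa N$ for some $\kappa<1$. The claim follows. □

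Proof of necessity in Theorem 3: By Theorem 1 we may assume that all blocks are balanced. In Cases 1 and 2 we take $J$ to be a block $I$, with independent $\hat u_i$ and $v\in\hat V_I$. The hypotheses on $l\notin I$ then hold because $V_l\perp\hat V_I$.

*Case 1: some $j\in I$ misses an input $r\in E:=R_I\setminus R_D$.* By (2) and Hall's theorem, match $I$ into $E\setminus\{r\}$, and let the $u_i$ be the matched columns of $X$. Take $v\in\hat V_I$ orthogonal to $x_s$ for all $s\in E\setminus\{r\}$. Then $v\perp V_j$, so (4) holds with $s_j=0$, all other $s_i=1$, and $\tau$ small.

By balancedness and Hall's theorem, $I$ can be matched onto any $|I|$ inputs of $E$. Use $r$ together with the inputs matched to $I\setminus\{j\}$. The network can then output $\mu(\theta)+tx_re_0^T$ for any $t$. Since $v^Tx_r\ne0$, the minimum is spurious.

*Case 2: $\hat V_i=\hat V_I$ for all $i\in I$, but $V_j\not\perp V_D$ for some $j\in I$.* Choose the $u_i$ and $v$ so that the $\hat u_i$ and $v$ are orthonormal and $u_j\ne\hat u_j$. Let $s_j=1$ and all other $s_i=2$. Then
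$$2\alpha^T\beta\le\|\alpha\|^2+\|\beta\|^2\le N .$$
Equality throughout forces $\alpha=\beta$ to be supported on $j$, and then $u_j\ne\hat u_j$ forces $\beta=0$. So (4) holds for some $\tau>1$. Replacing $(\hat u_j,a_j)$ by $(v,\tau e_0)$ gives $\hat L=\frac12<\frac{\tau^2}2$, so the minimum is spurious.

*Case 3: neither case occurs, so (i) holds, but $(r,J)$ is a trap.* For $j\in J$, take generic weights on $R_j\setminus\{r\}$. The matchings show that the $u_j$ are independent and that $V_l\cap U=0$ for $l\in D\setminus J$. Nodes outside $D$ are orthogonal to $V_D$ by (i). Take $v\in V_D$ orthogonal to $x_s$ for all $s\in R_D\setminus\{r\}$, with $s_j=1$ and $\tau$ small. The resulting local minimum has $G\not\perp V_D$, so it is spurious. □

**Example.** Let $X=I_3$ and $m=4$, with filters $\{1\},\{2\},\{1,2,3\}$. Then $(3,\{3\})$ is a trap. Removing the two nodes of in-degree one, as in Theorem 3 of SLN, leaves a network without spurious minima. That reduction can therefore miss spurious minima on exceptional targets.

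### 3.3 Hardness with $d_y=2$

**Theorem 4.** *For each fixed $m\ge2$, and also for $m=d+1$, it is NP-hard to decide from $X$ and the mask whether some $Y$ has a spurious local minimum. This holds even if $X$ has entries in $\{0,\pm1\}$, the filters are non-overlapping of size at most two, and the network fits every $Y$ exactly.*

Proof: We reduce from positive one-in-three satisfiability (Schaefer, 1978). Given triples $C\subseteq[N]$, it asks for $t\in\{0,1\}^N$ with $\sum_{i\in C}t_i=1$ for every $C$.

Name the standard basis vectors of $\mathbb R^n$ as $b_0,\dots,b_N$, then $y_i,f_{i1},f_{i2},f_{i3}$ for each $i\in[N]$, and $y_C$ for each triple. Put $z_i=f_{i2}+f_{i3}$ and $z_i'=f_{i1}+z_i$. The nodes are:

- two *literal* nodes for each $i$, with spaces $\operatorname{span}\{b_i+y_i,\ z_i\}$ and $\operatorname{span}\{b_0-b_i+y_i,\ z_i'\}$;
- a *clause* node for each $C$, spanned by $b_0-\sum_{i\in C}b_i+y_C$;
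- a *guard* node for each basis vector $y$ or $f$, spanned by that vector.

The listed generators are the columns of $X$. One vector per node suffices to span $\mathbb R^n$, so $\min L=0$ for every $Y$.

*A spurious minimum gives an assignment.* Take $\theta$ and $J$ from Lemma 1(b), and let $v$ be a nonzero column of $G$. Every one-dimensional $V_l$ is orthogonal to $v$: by (1) if $l\in J$, and by Lemma 1(b) otherwise. Hence $v=\sum_{i=0}^Nv_ib_i$, with $v_0=\sum_{i\in C}v_i$ for all $C$.

Suppose $v_i\notin\{0,v_0\}$. Neither literal space of $i$ is orthogonal to $v$, so both nodes lie in $J$. Their vectors are nonzero and orthogonal to $v$, so they are multiples of $z_i$ and $z_i'$. Their span contains $f_{i1}$. The guard of $f_{i1}$ then violates independence if it lies in $J$, and violates the intersection condition if it does not. Therefore $v_i\in\{0,v_0\}$ for all $i$. So $v_0\ne0$, and $t_i=v_i/v_0$ is a solution.

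*An assignment gives a spurious minimum.* It suffices to treat $m=2$, since further outputs with zero weights and targets add only nonnegative terms to nearby losses. Let $v=b_0+\sum_it_ib_i$. For each $i$, exactly one literal space is not orthogonal to $v$; call that node *active*. All other spaces are orthogonal to $v$.

For an active node, let $u$ be its generator $z_i$ or $z_i'$. Set all other $u_l=0$. Set $a_l=e_1$ for the active nodes and for the guards of all $y$, $f_{i1}$ and $f_{i2}$. Set $a_l=e_2$ for the remaining nodes. Let $Y=\mu(\theta)+\tau ve_2^T$.

At a nearby point, rescale the active nodes so that $a_j'=e_1+\beta_je_2$. Write $u_l'=u_l+\delta_l$ and $\omega=\|(\delta,\beta)\|$. The output changes by
$$\Delta=\Big(\sum_{a_l=e_1}\delta_l\Big)e_1^T+\Big(\sum_{a_l=e_2}\delta_l+\sum_{j\text{ active}}\beta_ju_j\Big)e_2^T+o(\omega).$$

The linear part is injective. In the first column, the chosen vectors $b_i$ or $b_0-b_i$ are independent, and $f_{i1},f_{i2}$ together with either $z_i$ or $z_i'$ are independent. In the second column, the generators involving the $b$'s carry distinct $y$'s, and $z_i,z_i',f_{i3}$ are independent. Hence $\|\Delta\|_F\ge c\,\omega$ for some $c>0$.

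Also $v^T\Delta e_2=\sum_{j\text{ active}}(v^T\delta_j)\beta_j=O(\omega^2)$. For small $\tau>0$,
$$2L(\theta')-2L(\theta)=\|\Delta\|_F^2-2\tau v^T\Delta e_2\ge0 .$$
So $\theta$ is a local minimum with positive loss. □

## 4 Landscape of Deep Sparse Linear Networks

Now let the $a_j^T$ be the rows of a product $A=W_2\cdots W_q$ of dense layers.

**Theorem 5.** *Let $X$ be arbitrary, let $m>d$, and let all hidden widths be at least $d$. The deep network is generically benign if all blocks are balanced, and robustly bad otherwise.*

The proof is in Appendix C. The criterion of Theorem 3 does not extend in this way. Take $X=I_4$, filters $\{1,2\}$ and $\{3,4\}$, $u_1=e_1$, $u_2=e_3$, and
$$W_2=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad W_3=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\qquad Y=\begin{pmatrix}1&0&0\\0&0&\sqrt{3/2}\\1&0&0\\0&1/2&0\end{pmatrix}.$$
The loss is $7/8$. At nearby points, $a_j$ is proportional to $(1,\xi_j,\eta_j)$. Both vectors lie in the row space of the perturbed $W_3$, so $\eta_1-\eta_2=t(\xi_1-\xi_2)$ with $t$ small. Minimizing over the first layer gives
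$$2L\ge\tfrac74+\xi_1^2+\tfrac34\xi_2^2+\eta_2^2-\tfrac12\eta_1^2-O(\|(\xi,\eta)\|^4)\ge\tfrac74 .$$
So this is a local minimum. However, $a_1=e_3$ and $a_2=e_1$ allow the loss $5/8$.

The example meets every hypothesis of Theorem 7 of SLN, so that statement cannot hold for all targets. It also contrasts with dense networks, where depth adds no spurious local minima (Zhang, 2019).

## 5 Discussion

We have found two sources of spurious local minima. Unbalanced blocks produce minima that survive perturbation of the target. Degenerate weights produce further minima, which under the hypotheses of Theorem 1 affect only a null set of targets when all blocks are balanced. Minima of this second kind are hard to detect when $X$ is rank deficient.

Several cases remain open. Outside Theorem 2, we do not classify blocks with at least $m$ nodes. We do not know the complexity of the all-targets question when $X$ has full column rank and $2\le m\le d$. Sparse output layers are not covered.

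## References

Anonymous. On the landscape of sparse linear networks. Manuscript under double-blind review.

P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.

S. H. Dau, W. Song, and C. Yuen. On the existence of MDS codes over small fields with constrained generator matrices. *ISIT*, 2014.

D. Drusvyatskiy, A. Ioffe, and A. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*, 2016.

U. Evci, F. Pedregosa, A. Gomez, and E. Elsen. The difficulty of training sparse neural networks. arXiv:1906.10732, 2019.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

K. Kawaguchi. Deep learning without poor local minima. *NeurIPS*, 2016.

T. Laurent and J. von Brecht. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.

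Q.-T. Le, E. Riccietti, and R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.*, 2023.

E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

D. Lin, R. Sun, and Z. Zhang. On the landscape of one-hidden-layer sparse networks and beyond. *Artificial Intelligence*, 2022.

M. Nouiehed and M. Razaviyayn. Learning deep models: Critical points and local openness. arXiv:1803.02968, 2018.

R. Rado. A theorem on independence relations. *Quart. J. Math.*, 1942.

T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

N. Srebro and T. Jaakkola. Weighted low-rank approximations. *ICML*, 2003.

M. Trager, K. Kohn, and J. Bruna. Pure and spurious critical points: A geometric study of linear networks. arXiv:1910.01671, 2019.

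L. Zhang. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.

## A Missing Proofs for Section 3

**Lemma 4.** *Let $\theta$ be a regular critical point. Suppose $\nabla^2L(\theta)$ is positive definite on a subspace $S$ that $\mu'(\theta)$ maps onto $\operatorname{im}\mu'(\theta)$. Then every $Y'$ near $Y$ has a local minimum $\theta(Y')$, which tends to $\theta$ as $Y'\to Y$. Moreover, $Y'\mapsto\mu(\theta(Y'))$ is a continuous open map into the local image of $\mu$.*

Proof: Shrink $S$ so that $\mu'(\theta)$ is injective on it. By the constant rank theorem, the local image of $\mu$ is a manifold, and $\mu$ restricted to $\theta+S$ is a local diffeomorphism onto it. So nearby local minima on $\theta+S$ are local minima of $L$. The implicit function theorem provides such a minimum $\theta(Y')$. Its derivative at $Y$ is $(\nabla^2L|_S)^{-1}(\mu'|_S)^T$, which is onto $S$. □

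### A.1 Proof of Proposition 1

Proof: *The rank-one problem.* Let $\Pi_c$ project onto $T_c^\perp$. For $y_c\in\Pi_cV_j$, define
$$\ell(x,a)=\tfrac12\sum_{c=1}^m\|a_c\Pi_cx-y_c\|^2,\qquad x\in V_j,\ a\in\mathbb R^m.$$
Minimizing over $a$ gives a constant minus $F(x)/2$, where
$$F(x)=\sum_{c:\,y_c\ne0}\frac{(y_c^Tx)^2}{g_c(x)} .$$
Here $y_c^Tx$ can be any linear form that vanishes on $\ker g_c$. Since $g_c\le g_m$, we can choose coordinates on $V_j/\ker g_m$ with $g_m=\sum\xi_i^2$ and $g_1=\sum\gamma_i\xi_i^2$. After reordering, there are two cases.

If $0<\gamma_1<\gamma_2$, pick $\gamma_1<\beta<\gamma_2$ and take
$$F=\frac{\xi_2^2}{g_m}+\frac{\beta\xi_1^2}{g_1}.$$
On the chart $\xi_2=1$, its expansion to second order is $1-\sum_{i\ne2}\xi_i^2+(\beta/\gamma_2)\xi_1^2$. But $F(e_1)=\beta/\gamma_1>1$.

Otherwise $\gamma_1=\gamma_2>0=\gamma_3$, and hypothesis 3 gives $g_{m-1}=g_m$. Take
$$F=\frac{3\xi_2^2}{g_m}+\frac{2\xi_3^2}{g_{m-1}}+\frac{2\gamma_1\xi_1^2}{g_1}.$$
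Its expansion is $3-3\sum_{i\ne2}\xi_i^2+2\xi_1^2+2\xi_3^2$. But $F(\epsilon e_1+e_3)\to4$ as $\epsilon\to0$.

In both cases $e_2$ is a nondegenerate, non-global local maximum on the chart. Replace $\xi_2$ in the first numerator by $\xi_2+\sum_{i\neq2}\epsilon_i\xi_i$. By the implicit function theorem, this moves the maximum to any prescribed nearby point. Place it at a $u_j$ from hypothesis 1 such that $g_c(u_j)>0$ whenever $g_c\not\equiv0$. Let $a_j$ be optimal for $u_j$; its last entry is nonzero.

Then $(u_j,a_j)$ is a spurious local minimum of $\ell$. Let $S_1$ be spanned by lifts of the chart directions and by the coordinates $a_c$ with $g_c\not\equiv0$. By a Schur complement, $\nabla^2\ell$ is positive definite on $S_1$.

*Lifting to the network.* Let $\mu_0$ be the output of the other nodes, and $\theta_0$ their parameters. The space $T=\operatorname{im}\mu_0'(\theta_0)$ consists of the matrices whose $c$-th column lies in $T_c$ for every $c$. Choose $S_2$ that $\mu_0'(\theta_0)$ maps bijectively onto $T$.

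Let $G$ have columns $a_{jc}\Pi_cu_j-y_c$. Put $\theta_\lambda=(u_j,a_j,\lambda\theta_0)$ and $Y_\lambda=\mu(\theta_\lambda)-G$. The loss at $(x,a,\lambda\theta_0+\eta/\lambda)$ is
$$\Phi_\lambda=\tfrac12\big\|G+xa^T-u_ja_j^T+\mu_0'(\theta_0)[\eta]+\lambda^{-2}\mu_0(\eta)\big\|_F^2 .$$
As $\lambda\to\infty$, this polynomial tends to
$$\Phi_\infty=\ell(x,a)+\tfrac12\big\|\mathcal P_T(xa^T-u_ja_j^T)+\mu_0'(\theta_0)[\eta]\big\|_F^2 ,$$
where $\mathcal P_T$ projects onto $T$.

The point $(u_j,a_j,0)$ is critical for $\Phi_\infty$, and hence for every $\Phi_\lambda$, since the difference is $O(\|\eta\|^2)$. It is not a global minimum of $\Phi_\infty$, and $\nabla^2\Phi_\infty$ is positive definite there on $S_1\oplus S_2$. Both properties pass to $\Phi_\lambda$ for large $\lambda$.

Scaling does not change $\operatorname{im}\mu'$, so $\theta_\lambda$ is regular. The directions of node $j$ omitted from $S_1$ add nothing to the image. Indeed, $\ker g_m$ and the omitted coordinates $a_c$ map into $T$, and scaling $u_j$ has the same effect as scaling $a_j$. So Lemma 4 applies, and the minima it gives remain spurious by continuity. □

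## B Missing Proofs for Section 2

### B.1 Proof of Theorem 2

Proof: Let $V$ be the span of the columns of the shared inputs, those read by at least $m$ nodes. Projecting away from $V$ gives a network with loss $L'\le L$. Its spaces are linearly independent and have dimensions $|P_j|$. Its set $D$ is $[d]\setminus\mathcal A$, and its spaces $\hat V_j$ are the column spaces of $QX_{P_j}$.

*The orthogonal case.* Suppose that $G^Tx_r\ne0$ at a local minimum, for a shared input $r$. By (1), the $a_j$ of the nodes reading $r$ lie in a hyperplane, so they satisfy a nontrivial relation $\sum c_ja_j=0$. The move $u_j\mapsto u_j+\epsilon c_jx_r$ preserves the output. Then (1) gives $G\perp x_r$, a contradiction. Hence $G\perp V$.

For almost every $Y$, Lemma 2(a) now makes $\theta$ a local minimum of $L'$, with $L'(\theta)=L(\theta)$. All blocks of $L'$ are single nodes, so $\theta$ is global by Theorem 1.

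*The non-orthogonal case.* Work with $L'$, omitting the nodes with $P_l=\emptyset$. Choose $j\in\mathcal A$ such that $\hat V_j$ is not orthogonal to all the other $\hat V_l$, and set $c(l)=1$ for all $l\ne j$. By independence of the spaces, every point with all $u_l,a_l\ne0$ is regular. Also $g_1$ is positive definite and does not depend on the $u_l$.

Suppose $g_m$ is a multiple of $g_1$ for all nonzero $u_l$. Changing one $u_l$ changes $g_m$ by a difference of two squares. So by (S), $g_m$ does not depend on the $u_l$. Given $x$, we can choose $Qu_l\perp Qx$ for all $l\ne j$, which gives $g_m(x)=\|Qx\|^2$. This identity then holds for all choices, so $\hat V_j\perp\hat V_l$ for every $l\neq j$, a contradiction. Hence Proposition 1 applies to $L'$.

The local image of this network is a product of manifolds of rank-one matrices. By the openness in Lemma 4, there is an open set of targets whose spurious minima have their $a_l$ in general position. Give the omitted nodes generic $a_l$ as well. Any $m$ of the $a_l$ then span $\mathbb R^m$, so the weights on the shared inputs can be chosen to make $L=L'$. This gives a local minimum of $L$. Parameters in general position are dense, so $\inf L=\inf L'$ and the minimum is spurious. □

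## C Missing Proofs for Section 4

The next lemma restates the argument of Laurent & von Brecht (2018).

**Lemma 5.** *Let $W_2$ have $k$ rows, and let all inner dimensions of $W_2\cdots W_q$ be at least $k$. Suppose $\Lambda$ is orthogonal to the image of the differential of the product at all nearby points with the same product. Then $\Lambda=0$.*

Proof: If $W_2\cdots W_{q-1}$ has rank $k$, vary $W_q$. Otherwise let $i$ be the first index with $\operatorname{rank}(W_2\cdots W_i)<k$. Choose unit vectors $z_t\in\ker(W_2\cdots W_t)$ for $i\le t<q$, and any $z_q$. For $t>i$, put
$$W_t(\epsilon)=W_t+\epsilon z_{t-1}z_t^T.\tag{5}$$
This preserves the product. Varying $W_i$ gives $\Lambda\,(W_{i+1}(\epsilon)\cdots W_q(\epsilon))^T=0$ for small $\epsilon$. The leading coefficient in $\epsilon$ is $\Lambda z_qz_i^T$, so $\Lambda=0$. □

### C.1 Proof of Theorem 5

Proof: Every $A$ factors through the given widths. So spurious minima of the shallow network lift to the deep one, which proves the second claim.

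For the first claim, let $\theta$ be a local minimum for a generic $Y$, and write $\mathbf U=[u_1,\dots,u_d]$. Lemma 5 with $\Lambda=\mathbf U^TG$ shows that (1) still holds.

Lemma 1(a) also still holds. Let $z_1\in\ker\mathbf U$ have nonzero $j$-th entry. Since $\operatorname{rank}\mathbf U<d$, we can choose unit $z_t\in\ker(\mathbf UW_2\cdots W_t)$ for $2\le t<q$, and any $z_q$. Applying (5) for all $t\ge2$ preserves the output. The leading coefficient in $Ga_j(\epsilon)\perp V_j$ gives $Gz_q\perp V_j$.

Step 1 of the proof of Theorem 1 therefore applies, and $D\subseteq K$. The count at the start of Step 2 shows that any block meeting $K$ lies in $K$. So $C=[d]\setminus K$ is a union of blocks.

By Lemma 2(a), $\theta$ is a local minimum of $L_K=\frac12\|Q_K(\mu-Y)\|_F^2$. The output of this projected network is $\mathbf U_CA_C$. Here $A_C$ consists of the rows of $A$ indexed by $C$, and $\mathbf U_C=[Q_Ku_j]_{j\in C}$ has full column rank by (3).

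Suppose $c^TA_C=0$ with $c\ne0$. Choose $0\ne b\in\ker A_C$, and $v\perp V_K$ with $v^T\mathbf U_C=c^T$. Lemma 2(b) applies to $L_K$ at every nearby point with the same $\mathbf U_C$ and $A_C$. It shows that $\Lambda=cb^T\neq0$ satisfies the hypothesis of Lemma 5, a contradiction.

Hence $A_C$ has full row rank, and varying $W_q$ moves it in every direction. So $(\mathbf U_C,A_C)$ is a local minimum of the shallow network formed by the balanced blocks in $C$. It is global by Theorem 1. Since $L\ge L_K$ with equality at $\theta$, the point $\theta$ is a global minimum of $L$. □
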